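\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage[top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Haus}{\operatorname{Haus}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Inexact Catching-Up Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garrido, Lioi and Vilches proved that the inexact catching-up algorithm for sweeping processes converges for prox-regular moving sets and, up to a subsequence, for ball-compact subsmooth moving sets and for a fixed ball-compact set. In this paper, we give a short proof of all three results. An elementary inequality for approximate projections and an averaging argument show that every uniform limit of the algorithm is a solution, for any Lipschitz moving closed set. Convergence then follows from Gronwall's inequality in the first case and from the Arzel\`a--Ascoli theorem in the other two. No variational principle or subdifferential calculus is used. The proof also removes the subsmoothness assumption, removes a growth condition from the uniqueness statement, and improves the error estimate.
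\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau71,Moreau77} describes a point that is pushed by a moving set in a Hilbert space. Its solutions are classically constructed by the catching-up algorithm, which projects the current state onto the next position of the set. Moreau treated convex sets, and the method was later extended to prox-regular ones (see, e.g., \cite{BT,CG}).

Since exact projections are rarely available, Garrido and Vilches \cite{GV} allowed the algorithm to use points of the set that are only almost nearest. Garrido, Lioi and Vilches \cite{GLV} then allowed these points to lie slightly outside the set. Their main result is the convergence of this inexact algorithm for (i) uniformly prox-regular moving sets, (ii) ball-compact, equi-uniformly subsmooth moving sets, and (iii) a fixed ball-compact set \cite[Theorems 4.1, 5.1 and 6.1]{GLV}. More recently, Cao and Saoud \cite{CS} analyzed feasible approximate projections onto a fixed convex set in finite dimension, with variable steps, by comparing each of them with the exact projection.

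The proofs in \cite{GLV,GV} turn each step of the algorithm into a perturbed normal inclusion at an auxiliary point, which is produced by the Borwein--Preiss variational principle. The limit in this inclusion is then taken, in each of the three cases, through the stability of the subdifferential of the distance function. For moving sets, this is where subsmoothness is used.

In this work, we replace the inclusion by a scalar inequality that comes from expanding a square (Lemma \ref{key}), and we pass to the limit only once (Theorem \ref{limit}). The obstacle is that the algorithm sees the moving set only at the nodes of the partition, whereas the normal cone may depend discontinuously on time. However, the correction made by the projection is constant on each time step. Its weak limit can therefore be computed from an arbitrarily small final fraction of each step, and there the moving set differs from the set used by the algorithm by only a small fraction of the step size. This argument requires no regularity of the sets.

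As a consequence, cases (ii) and (iii) become a single statement about arbitrary ball-compact moving sets. In case (i), the same scalar inequality yields the Cauchy property. Apart from standard functional analysis, we quote only two basic facts about prox-regular sets (Proposition \ref{facts}), and they are needed only in case (i). No result of \cite{GLV,GV} is used.

Several ingredients are classical: the comparison of two discretizations \cite{BT,Moreau77}, the use of Mazur's lemma for convex-valued inclusions \cite{AC}, and the estimate for chords of prox-regular sets \cite{CT,Vial}. Our a priori bounds are a condensed form of those in \cite{GLV}. Moreover, the existence of solutions for merely closed moving sets has long been known in finite dimension, from the work of Benabdellah \cite{Ben}, Colombo and Goncharov \cite{CG}, and Thibault \cite{Thi}. We are not aware of an earlier proof that the inexact algorithm converges in the generality of Theorem \ref{compact}.

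Section \ref{S2} contains the notation and three short lemmas. In Section \ref{S3}, we recall the algorithm and identify its limits. Section \ref{S4} treats prox-regular moving sets, and Section \ref{S5} treats ball-compact ones. Some final comments close the paper.

\section{Mathematical Preliminaries}\label{S2}

Let $\H$ be a real Hilbert space, not necessarily separable, with closed unit ball $\B$. We write $d_S$ for the distance function of a nonempty set $S\subset\H$. It is $1$-Lipschitz, and $|d_S-d_{S'}|\le\Haus(S,S')$, where $\Haus$ is the Hausdorff distance. The set $S$ is \emph{ball-compact} if $S\cap r\B$ is compact for every $r>0$. Measurability of $\H$-valued functions is meant in the strong sense.

Let $S$ be closed and $x\in S$. The \emph{Clarke tangent cone} $\mathcal{T}(S;x)$ consists of the vectors $v$ with the following property: whenever $S\ni p_n\to x$ and $0<s_n\to0$, there are $v_n\to v$ with $p_n+s_nv_n\in S$. The \emph{Clarke normal cone} is
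$$
N(S;x):=\{\zeta\in\H:\langle\zeta,v\rangle\le0\text{ for all }v\in\mathcal{T}(S;x)\},
$$
with $N(S;x):=\emptyset$ for $x\notin S$. The \emph{proximal normal cone} $N^P(S;x)$ consists of the vectors $\zeta$ such that, for some $\sigma\ge0$, one has $\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2$ for all $y\in S$ near $x$. It contains $w-x$ whenever $x$ is a nearest point of $S$ to $w$.

\begin{definition}
Let $\rho\in\,]0,+\infty]$. A closed set $S$ is \emph{$\rho$-uniformly prox-regular} if
\begin{equation}\label{prox}
\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2\rho}\|y-x\|^2\quad\text{for all }x,y\in S\text{ and }\zeta\in N^P(S;x).
\end{equation}
\end{definition}

We quote the following standard properties (see \cite{CT,PRT}).

\begin{proposition}\label{facts}
Let $S$ be $\rho$-uniformly prox-regular. Then:
\begin{enumerate}[(a)]
\item Every $w\in\H$ with $d_S(w)<\rho$ has a nearest point in $S$.
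\item $N(S;x)=N^P(S;x)$ for all $x\in S$.
\end{enumerate}
\end{proposition}

The next estimate is known, with sharper constants (see \cite{CT,Vial}). We include a proof.

\begin{lemma}\label{chord}
Let $S$ be $\rho$-uniformly prox-regular, $p,q\in S$ and $s\in[0,1]$. Then,
$$
d_S(p+s(q-p))\le\frac{s}{\rho}\|q-p\|^2.
$$
\end{lemma}
\begin{proof}
Set $w:=(1-s)p+sq$, $d:=d_S(w)$ and $A:=s(1-s)\|q-p\|^2$. It suffices to prove $d\le A/\rho$. We have $d^2\le\|w-p\|\,\|w-q\|=A$, which settles the case $d\ge\rho$. If $0<d<\rho$, let $x$ be a nearest point of $S$ to $w$. By \eqref{prox},
\begin{align*}
d^2&=(1-s)\langle w-x,p-x\rangle+s\langle w-x,q-x\rangle\\
&\le\frac{d}{2\rho}\big((1-s)\|p-x\|^2+s\|q-x\|^2\big)=\frac{d}{2\rho}(d^2+A)\le\frac{dA}{\rho}.\qedhere
\end{align*}
\end{proof}

We now recall the approximate projections introduced in \cite{GLV}.

\begin{definition}
Let $S\subset\H$ be nonempty and closed, let $\varepsilon,\eta>0$, and let $S_\eta$ be a closed set with $S\subset S_\eta\subset S+\eta\B$. For $w\in\H$, put
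$$
\proj_S^{\varepsilon,\eta}(w):=\{z\in S_\eta:\|w-z\|^2<d_S^2(w)+\varepsilon\}.
$$
\end{definition}

The following inequality is our main tool. For $\varepsilon=0$ and $y,z\in S$, it is the usual characterization of nearest points (see \cite[Chapter 1]{CLSW}). It will be essential that $y$ may lie outside $S$.

\begin{lemma}\label{key}
If $z\in\proj_S^{\varepsilon,\eta}(w)$, then
$$
2\langle w-z,y-z\rangle\le\|y-z\|^2+2d_S(w)\,d_S(y)+\varepsilon\quad\text{for all }y\in\H.
$$
\end{lemma}
\begin{proof}
Set $d:=d_S(w)$ and $a:=\|w-y\|$, so that $d-a\le d_S(y)$. Then,
\[
2\langle w-z,y-z\rangle-\|y-z\|^2=\|w-z\|^2-a^2\le d^2-a^2+\varepsilon\le2d(d-a)+\varepsilon.\qedhere
\]
\end{proof}

Finally, we record Mazur's lemma in the form in which it will be applied.

\begin{lemma}\label{mazur}
Let $X$ be a Hilbert space and $\varphi_n\rightharpoonup\varphi$ in $L^2([0,T];X)$. Then, for every $t$ outside a null set,
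$$
\langle\varphi(t),v\rangle\le\limsup_{n\to\infty}\,\langle\varphi_n(t),v\rangle\quad\text{for all }v\in X.
$$
\end{lemma}
\begin{proof}
By Mazur's lemma, there are $\psi_j\in\operatorname{co}\{\varphi_n:n\ge j\}$ converging to $\varphi$ in $L^2$, hence almost everywhere along a subsequence. At any point $t$ of convergence, pass to the limit in $\langle\psi_j(t),v\rangle\le\sup_{n\ge j}\langle\varphi_n(t),v\rangle$.
\end{proof}

\section{The Inexact Catching-Up Algorithm and Its Limits}\label{S3}

In this section, we study the approximation of absolutely continuous solutions of
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in-N(C(t);x(t))+F(t,x(t))\quad\text{a.e. }t\in[0,T],\\
x(0)&=x_0\in C(0).
\end{aligned}\right.
\end{equation}
Here $C\colon[0,T]\rightrightarrows\H$ has nonempty closed values, and $F\colon[0,T]\times\H\rightrightarrows\H$ has nonempty closed convex values. The hypotheses are those of \cite[Theorem 3.2]{GLV}:
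\begin{itemize}[leftmargin=3.5em]
\item[$(\H^C)$] $\Haus(C(t),C(s))\le L_C|t-s|$ for all $t,s\in[0,T]$.
\item[$(\H_1^F)$] Each $F(t,\cdot)$ is upper semicontinuous into the weak topology, that is, $\{x:F(t,x)\subset V\}$ is open for every weakly open set $V$.
\item[$(\H_2^F)$] There is an $L_h$-Lipschitz function $h\colon\H\to\R_+$ such that, for a.e. $t$, one has $d_{F(t,x)}(0)\le h(x)$ for all $x\in\H$.
\item[$(\H_3^F)$] There are $\gamma>0$ and a selection $f$ of $F$, measurable in $t$ for each $x$, such that $\|f(t,x)\|^2<d^2_{F(t,x)}(0)+\gamma$.
\end{itemize}
We put $b:=h+\sqrt\gamma$, so that $\|f(t,x)\|\le b(x)$ for a.e. $t$.

Let $\mu_n:=T/n$ and $t_k^n:=k\mu_n$, and let $\varepsilon_n,\eta_n>0$ satisfy $\varepsilon_n/\mu_n^2\to0$ and $\eta_n/\mu_n\to0$. Starting from $x_0^n:=x_0$, the \emph{inexact catching-up algorithm} chooses, for $k=0,\dots,n-1$,
\begin{equation}\label{step}
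x_{k+1}^n\in\proj_{C(t_{k+1}^n)}^{\varepsilon_n,\eta_n}(w_k^n),\quad\text{where }w_k^n:=x_k^n+\int_{t_k^n}^{t_{k+1}^n}f(s,x_k^n)\,\mathrm{d}s.
\end{equation}
For $t\in[t_k^n,t_{k+1}^n[$, we write $\delta_n(t):=t_k^n$, $\theta_n(t):=t_{k+1}^n$ and
$$
f_n(t):=f(t,x_k^n),\qquad z_n(t):=x_{k+1}^n,\qquad u_n(t):=\frac{w_k^n-x_{k+1}^n}{\mu_n}.
$$
With this notation, the approximate trajectories of \cite{GLV} are
\begin{equation}\label{interp}
x_n(t):=x_0+\int_0^t\big(f_n(s)-u_n(s)\big)\,\mathrm{d}s,
\end{equation}
and $x_n(t_k^n)=x_k^n$. All our estimates are expressed through
$$
c_n:=\frac{\sqrt{\varepsilon_n}+\eta_n}{\mu_n}\to0\qquad\text{and}\qquad M:=\big(L_C+2b(x_0)+\sup_nc_n\big)\exp(2L_hT).
$$

\begin{proposition}\label{scheme}
Assume $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$. Then, for every $n$:
\begin{enumerate}[(a)]
\item $\|f_n(t)\|+\|u_n(t)\|\le L_C+2b(x_n(\delta_n(t)))+c_n\le M$ for a.e. $t$. In particular, $x_n$ is $M$-Lipschitz.
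\item $d_{C(t)}(x_n(t))\le2M\mu_n$ for all $t\in[0,T]$.
\item For all $t\in[0,T[$ and $v\in\H$,
\begin{equation}\label{main}
2\langle u_n(t),v\rangle\le\|v\|^2+\frac{2M}{\mu_n}\,d_{C(\theta_n(t))}\big(z_n(t)+\mu_nv\big)+\frac{\varepsilon_n}{\mu_n^2}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{(a)}: Since $d_{C(t_k^n)}(x_k^n)\le\eta_n$ and $\|w_k^n-x_k^n\|\le b(x_k^n)\mu_n$, we have
\begin{equation}\label{dist}
\|w_k^n-x_{k+1}^n\|\le d_{C(t_{k+1}^n)}(w_k^n)+\sqrt{\varepsilon_n}\le\big(L_C+b(x_k^n)+c_n\big)\mu_n.
\end{equation}
Thus $\|f_n\|+\|u_n\|\le a_k:=L_C+2b(x_k^n)+c_n$ a.e. on $[t_k^n,t_{k+1}^n[$, and $\|x_{k+1}^n-x_k^n\|\le a_k\mu_n$. As $b$ is $L_h$-Lipschitz, $a_{k+1}\le(1+2L_h\mu_n)a_k$. Hence $a_k\le a_0\exp(2L_hT)\le M$.

\noindent\textit{(b)}: Comparing $t$ with an adjacent node gives $d_{C(t)}(x_n(t))\le\eta_n+(L_C+M)\mu_n\le2M\mu_n$.

\noindent\textit{(c)}: Apply Lemma \ref{key} to \eqref{step} with $y=x_{k+1}^n+\mu_nv$, note that $d_{C(t_{k+1}^n)}(w_k^n)\le M\mu_n$ by \eqref{dist}, and divide by $\mu_n^2$.
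\end{proof}

The next theorem is the core of the paper. It requires neither regularity nor compactness of the sets $C(t)$.

\begin{theorem}\label{limit}
Assume $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$. If a subsequence of $(x_n)$ converges uniformly to $x$, then $x$ is a Lipschitz solution of \eqref{SP}, and
\begin{equation}\label{speed}
\|\dot x(t)\|\le L_C+2\big(h(x(t))+\sqrt\gamma\big)\quad\text{for a.e. }t\in[0,T].
\end{equation}
\end{theorem}
\begin{proof}
By Proposition \ref{scheme}, the limit $x$ is $M$-Lipschitz, $x(t)\in C(t)$ for all $t$, and $\|x(t)-x(s)\|\le\int_s^t(L_C+2b(x(\tau)))\,\mathrm{d}\tau$ for $s\le t$. This gives \eqref{speed}. Along a further subsequence, which we do not relabel, $f_n\rightharpoonup g$ and $u_n\rightharpoonup u$ in $L^2([0,T];\H)$. By \eqref{interp}, $x(0)=x_0$ and $\dot x=g-u$. It remains to prove two inclusions.

\medskip
\noindent\textit{Step 1: $g(t)\in F(t,x(t))$ a.e.} Take $t<T$ at which Lemma \ref{mazur} holds for $(f_n)$. If $g(t)\notin F(t,x(t))$, there are $v\in\H$ and $\alpha<\langle g(t),v\rangle$ such that $F(t,x(t))$ lies in the weakly open half-space $\{\langle\cdot,v\rangle<\alpha\}$. Since $x_n(\delta_n(t))\to x(t)$, hypothesis $(\H_1^F)$ places $f_n(t)$ in this half-space for large $n$. Then $\langle g(t),v\rangle\le\alpha$, a contradiction.

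\medskip
\noindent\textit{Step 2: $u(t)\in N(C(t);x(t))$ a.e.} For $\lambda\in\{1,\frac12,\frac13,\dots\}$, define
$$
\chi_n(t):=\begin{cases}1&\text{if }\theta_n(t)-t\le\lambda^2\mu_n,\\0&\text{otherwise.}\end{cases}
$$
On each time step, $u_n$ is constant and $\chi_n$ has mean $\lambda^2$. Hence the uniformly bounded functions $(\chi_n-\lambda^2)(u_n,1)$, with values in $\H\times\R$, have integral zero over each time step, and so have integral $O(\mu_n)$ over any interval. By the density of step functions in $L^2$, they tend weakly to zero. Therefore,
\begin{equation}\label{average}
\chi_n\,(u_n,1)\rightharpoonup\lambda^2(u,1)\quad\text{in }L^2([0,T];\H\times\R).
\end{equation}
For almost every $t<T$, Lemma \ref{mazur} holds at $t$ for all of the countably many sequences \eqref{average}. Fix such a $t$, a vector $v\in\mathcal{T}(C(t);x(t))$, and $\lambda$.

Choose $p_n\in C(t)$ with $\|z_n(t)-p_n\|\le d_{C(t)}(z_n(t))+\mu_n^2$. Since $z_n(t)\to x(t)\in C(t)$, also $p_n\to x(t)$. So there are $v_n\to v$ with $p_n+\lambda\mu_nv_n\in C(t)$. If $\chi_n(t)=1$, then $\Haus(C(t),C(\theta_n(t)))\le L_C\lambda^2\mu_n$. In that case $d_{C(t)}(z_n(t))\le L_C\lambda^2\mu_n+\eta_n$, and
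\begin{align*}
d_{C(\theta_n(t))}\big(z_n(t)+\lambda\mu_nv\big)&\le L_C\lambda^2\mu_n+\|z_n(t)-p_n\|+\lambda\mu_n\|v-v_n\|\\
&\le2L_C\lambda^2\mu_n+o(\mu_n).
\end{align*}
We insert this in \eqref{main}, written for the vector $\lambda v$, and divide by $2\lambda$. With $\kappa:=\frac12\|v\|^2+2ML_C$, we obtain $\langle u_n(t),v\rangle\le\kappa\lambda+o(1)$ whenever $\chi_n(t)=1$. Now Lemma \ref{mazur}, applied to \eqref{average} with the vector $(v,-\kappa\lambda)$, yields
$$
\lambda^2\big(\langle u(t),v\rangle-\kappa\lambda\big)\le\limsup_{n\to\infty}\,\chi_n(t)\big(\langle u_n(t),v\rangle-\kappa\lambda\big)\le0.
$$
Thus $\langle u(t),v\rangle\le\kappa\lambda$, and letting $\lambda\to0$ gives $\langle u(t),v\rangle\le0$. As $v\in\mathcal{T}(C(t);x(t))$ was arbitrary, $u(t)\in N(C(t);x(t))$.
\end{proof}

\section{The Case of Prox-Regular Moving Sets}\label{S4}

In this section, we show that $(x_n)$ is a Cauchy sequence when the sets are prox-regular. The following statement contains \cite[Theorem 4.1]{GLV}.

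\begin{theorem}\label{proxthm}
Assume $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$, and let every $C(t)$ be $\rho$-uniformly prox-regular. Suppose that, for each $r>0$, there is an integrable function $k_r\ge0$ such that
\begin{equation}\label{mono}
\langle g_1-g_2,y_1-y_2\rangle\le k_r(t)\|y_1-y_2\|^2
\end{equation}
whenever $t\in[0,T]$, $y_i\in r\B$ and $g_i\in F(t,y_i)$ for $i=1,2$. Then, \eqref{SP} has a unique solution $x$, which is Lipschitz, and $x_n\to x$ uniformly. More precisely, there is a constant $K$ such that, for all $n\ge T$,
\begin{equation}\label{rate}
\sup_{t\in[0,T]}\|x_n(t)-x(t)\|^2\le Ke_n,\quad\text{where }e_n:=\mu_n+\frac{\varepsilon_n}{\mu_n^2}+\frac{\eta_n}{\mu_n}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Convergence.} Let $m,n\ge T$, so that $\mu_m,\mu_n\le1$. Set $\Delta:=x_m-x_n$, $e:=e_m+e_n$ and $r:=\|x_0\|+MT$. The letter $K$ denotes constants independent of $m$, $n$ and $t$. Since $(e_n)$ is bounded, $e^2\le Ke$.

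Fix $t<T$ and let $S:=C(\theta_n(t))$. By \eqref{step}, Proposition \ref{scheme}(b) and $(\H^C)$, there are $p,q\in S$ with
$$
\|p-z_n(t)\|\le\eta_n\le M\mu_n\quad\text{and}\quad\|q-x_m(t)\|\le3M(\mu_m+\mu_n).
$$
The vector $v:=q-p$ then satisfies $\|v-\Delta(t)\|\le5Me$. By Lemma \ref{chord},
$$
d_S(z_n(t)+\mu_nv)\le\eta_n+d_S(p+\mu_nv)\le\eta_n+\frac{\mu_n}{\rho}\|v\|^2.
$$
Hence \eqref{main} gives $\langle u_n(t),v\rangle\le K(\|v\|^2+e_n)$ and, since $\|u_n(t)\|\le M$,
$$
\langle u_n(t),\Delta(t)\rangle\le K\big(\|\Delta(t)\|^2+e\big).
$$
Exchanging $m$ and $n$ gives the same bound for $-\langle u_m(t),\Delta(t)\rangle$. Next, $x_m(\delta_m(t))$ and $x_n(\delta_n(t))$ belong to $r\B$, and their difference is within $Me$ of $\Delta(t)$. By \eqref{mono}, for a.e. $t$,
$$
\langle f_m(t)-f_n(t),\Delta(t)\rangle\le k_r(t)\big(\|\Delta(t)\|+Me\big)^2+2M^2e.
$$
Since $\dot\Delta=f_m-f_n+u_n-u_m$, the three bounds add up to
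$$
\frac{\mathrm{d}}{\mathrm{d}t}\big(\|\Delta(t)\|^2+e\big)\le K(1+k_r(t))\big(\|\Delta(t)\|^2+e\big)\quad\text{a.e.}
$$
As $\Delta(0)=0$, Gronwall's inequality yields $\sup_t\|x_m(t)-x_n(t)\|^2\le K(e_m+e_n)$. So $(x_n)$ converges uniformly, its limit is a Lipschitz solution by Theorem \ref{limit}, and \eqref{rate} follows by letting $m\to\infty$.

\medskip
\noindent\textit{Uniqueness.} Let $y_1,y_2$ be solutions, and now choose $r$ so that both stay in $(r-1)\B$. For a.e. $t$, write $\dot y_i(t)=g_i-\zeta_i$ with $g_i\in F(t,y_i(t))$ and $\zeta_i\in N(C(t);y_i(t))$. We bound $g_i$ by the familiar argument for the local boundedness of monotone operators. For every unit vector $\nu$, condition \eqref{mono} gives $\langle g_i-f(t,y_i(t)-\nu),\nu\rangle\le k_r(t)$, whence
\begin{equation}\label{gbound}
\|g_i\|\le k_r(t)+\sup_{r\B}b.
\end{equation}
Since $\zeta_i=g_i-\dot y_i(t)$, there is an integrable function $\ell$ with $\|\zeta_1\|+\|\zeta_2\|\le\ell(t)$. By \eqref{mono}, \eqref{prox} and Proposition \ref{facts}(b),
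$$
\frac{\mathrm{d}}{\mathrm{d}t}\|y_1(t)-y_2(t)\|^2\le\Big(2k_r(t)+\frac{\ell(t)}{\rho}\Big)\|y_1(t)-y_2(t)\|^2\quad\text{a.e.},
$$
and Gronwall's inequality gives $y_1=y_2$.
\end{proof}

\begin{remark}
In \cite{GLV}, uniqueness is obtained under the extra condition $F(t,x)\subset c(t)(1+\|x\|)\B$ with $c$ integrable, which \eqref{gbound} makes unnecessary. If the null set in $(\H_2^F)$ is allowed to depend on $x$, all our convergence proofs are unchanged, since they use $(\H_2^F)$ only at the countably many points $x_k^n$. Uniqueness then follows by using this extra condition in place of \eqref{gbound}.
\end{remark}

\begin{remark}[Rate of convergence]
Estimate \eqref{rate} implies the one stated in \cite[Remark 4.3]{GLV}, which has $\sqrt{\varepsilon_n}/\mu_n$ in place of $\varepsilon_n/\mu_n^2$. For feasible iterates and a fixed convex set in finite dimension, the order $\mu_n+\varepsilon_n/\mu_n^2$ was obtained in \cite{CS}.

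The dependence on the two tolerances is optimal. Take $\H=\R^2$, $C(t)\equiv\R\times\{0\}$, $F\equiv\{(0,1)\}$ and $x_0=0$, so that $x\equiv0$. If $\eta_n<\mu_n$, the points $x_k^n:=(k\sqrt{\varepsilon_n+\eta_n\mu_n},\,\eta_n)$, $k\ge1$, satisfy \eqref{step} with $S_\eta=S+\eta\B$. They give $\|x_n(T)\|^2\ge T^2(\varepsilon_n/\mu_n^2+\eta_n/\mu_n)$.
\end{remark}

\section{The Case of Ball-Compact Moving Sets}\label{S5}

In this section, we treat subsmooth moving sets and fixed sets together. By Theorem \ref{limit}, only a convergent subsequence has to be found.

\begin{theorem}\label{compact}
Assume $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$, and let every $C(t)$ be ball-compact. Then, every subsequence of $(x_n)$ has a further subsequence that converges uniformly to a Lipschitz solution of \eqref{SP} satisfying \eqref{speed}.
\end{theorem}
\begin{proof}
Fix $t\in[0,T]$. By Proposition \ref{scheme}, the sequence $(x_n(t))$ is bounded and there are $p_n\in C(t)$ with $\|x_n(t)-p_n\|\to0$. By ball-compactness, $(p_n)$ is relatively compact, and hence so is $(x_n(t))$. Since all the $x_n$ are $M$-Lipschitz, the Arzel\`a--Ascoli theorem applies, and Theorem \ref{limit} completes the proof.
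\end{proof}

\begin{remark}
Theorem \ref{compact} contains \cite[Theorem 5.1]{GLV}, where the family $(C(t))_{t\in[0,T]}$ is also assumed to be equi-uniformly subsmooth. For a fixed set, we may take $L_C=0$. We then obtain \cite[Theorem 6.1]{GLV}, including its bound $\|\dot x(t)\|\le2(h(x(t))+\sqrt\gamma)$.
\end{remark}

\section{Concluding Remarks}

We have derived the three convergence theorems of \cite{GLV} from the single inequality \eqref{main}. Tested on Clarke tangent vectors and averaged near the nodes, it shows that every limit of the algorithm is a solution. Tested on chords of a prox-regular set, it gives the Cauchy property and a rate. Assumptions on the sets $C(t)$ beyond closedness and Lipschitz motion thus serve only to produce a limit and to make it unique.

The averaging argument uses the Lipschitz continuity of $C$, and we have not addressed discontinuous moving sets, a question raised in \cite{GLV}.

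\end{document}
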